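# A Kahan-Type Lower Bound for the Two-Step Two-Sweep Modulus-Based SOR Method for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulus-based methods for linear complementarity problems are usually analyzed through sufficient conditions. We prove limits on the SOR forms of the two methods of Bashirizadeh and Hajarian that hold for every $P$-matrix. Let $D$ be the diagonal of the matrix, let $\alpha>0$ be the relaxation parameter, and let $\Omega=\theta D/\alpha$ with $0<\theta\le1$. For $\alpha<1+\theta+\theta^2$, the worst-case convergence factor of the two-step two-sweep modulus iterates is at least an explicit number, and triangular matrices attain it. For all other $\alpha$, the method cycles for some right-hand side and initial vectors. The type II method can stall at a non-solution once $\alpha\ge1+\theta$. Both limits on $\alpha$ are best possible. For $\Omega=D/(2\alpha)$ they are $7/4$ and $3/2$. For this $\Omega$ and symmetric red–black matrices with Jacobi spectral radius at most $1/2$, the first method converges locally at every nondegenerate solution throughout $1\le\alpha<7/4$.

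**AMS subject classifications:** 65F10, 90C33

**Key words:** Linear complementarity problem, modulus-based method, two-step, two-sweep, Kahan's theorem, lower bound.

## 1. Introduction

Linear complementarity problems describe contact, free boundaries and the pricing of American options. Large instances are often solved by relaxation, so it is useful to know how much relaxation can achieve.

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1.1}$$

Van Bokhoven [13] rewrote (1.1) as a fixed-point equation containing a modulus, and in 2010 Bai [1] combined this equation with matrix splittings. In 2011, Zhang [17] introduced the two-step method, which alternates two splittings. In 2016, Wu and Li [14] introduced the two-sweep method, which takes the modulus of an older iterate. Further convergence conditions appear in [4, 5, 9], and [7] is a recent survey.

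In 2022, Bashirizadeh and Hajarian [2] combined the two ideas in the two-step two-sweep (TSTM) method and the two-sweep type II (TM II) method. For an $H_+$-matrix $A=D-B$ with diagonal $D$, their theorems give convergence of the SOR forms when $\Omega\ge D$ and $0<\alpha<1/\rho(D^{-1}|B|)$. Their experiments use $\Omega=D/(2\alpha)$, which lies outside this range for the values of $\alpha$ tested. They conclude from the experiments that both methods have wider convergence regions than their predecessors.

In this article, we ask how wide these regions can be, and how fast TSTM can converge, however favorable the matrix is. For linear SOR the corresponding result is Kahan's theorem [6]: the spectral radius is at least $|\alpha-1|$ for every matrix. This differs from an exact domain for a class of matrices, such as that of Neumaier and Varga [8] for linear SSOR, where one bad matrix is enough to exclude a parameter. To our knowledge, no bound valid for every matrix has been given for the methods of [2].

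Kahan's proof takes determinants of triangular matrices. It does not carry over, because the modulus is multiplied by the full matrix $\Omega-A$. We use instead a feature of TSTM: two consecutive half-steps share one modulus. As a result, a suitable average of the characteristic polynomials over sign patterns is independent of the off-diagonal entries of $A$.

For $\Omega=D/(2\alpha)$, this shows that TSTMSOR can cycle on every matrix with positive diagonal once $\alpha\ge7/4$. Below $7/4$, no $P$-matrix has a smaller worst-case convergence factor than the identity. The limit for TM II SOR is $3/2$, the same as for the two-step method. Measured by the largest attainable range of $\alpha$, the widening reported in [2] is therefore real for TSTM and absent for TM II.

Section 2 collects notation and two elementary lemmas. Section 3 states the methods and derives the determinant identity. Section 4 proves the lower bounds and their sharpness. Section 5 gives examples, and Section 6 concludes.

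## 2. Preliminaries

Throughout, $A=D-L-U=D-B$ is real. Here $D=\operatorname{diag}(d_j)$ has positive diagonal entries, and $L$ and $U$ are strictly lower and strictly upper triangular. The matrix $\Omega=\operatorname{diag}(\omega_j)$ also has positive diagonal entries. Absolute values are taken entrywise, and $\rho(\cdot)$ is the spectral radius.

The matrix $A$ is called

- a $P$-matrix if all its principal minors are positive,
- an $H_+$-matrix if $\rho(D^{-1}|B|)<1$,
- red–black ordered if it has a $2\times2$ block form whose diagonal blocks are diagonal matrices.

Every $H_+$-matrix is a $P$-matrix, and for a $P$-matrix (1.1) has exactly one solution $z^*$ for each $q$ [3]. By [1], $z^*=|x^*|+x^*$, where $x^*$ is the unique solution of
$$(\Omega+A)x=(\Omega-A)|x|-q.\tag{2.1}$$
We have set the scaling constant $\gamma$ of [1, 2] equal to $1$, which loses no generality. The solution is *nondegenerate* if $x^*$ has no zero entry.

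Let $\mathcal S$ be the set of matrices $S=\operatorname{diag}(s_1,\dots,s_n)$ with $-1\le s_j\le1$. Its vertices, where all $s_j=\pm1$, are the *signature matrices*. The next two facts are standard tools in the work of Rohn [10] and Rump [11].

**Lemma 2.1.** *Let $X,Y\in\mathbb R^{n\times n}$. If $\det(X+YS_0)=0$ for some $S_0\in\mathcal S$, then $\det(X+YS)\le0$ for some signature matrix $S$.*

*Proof.* The determinant is affine in each $s_j$, so its minimum over $\mathcal S$ is attained at a vertex. $\square$

**Lemma 2.2.** *For $S\in\mathcal S$ and $v\in\mathbb R^n$, we have $\big|\,S|v|\pm v\,\big|=|v|\pm Sv$.*

*Proof.* Apply $|s\pm1|=1\pm s$, valid for $|s|\le1$, to each entry. $\square$

## 3. Derivation of the characteristic polynomials

The AOR splittings $A=M_1-N_1=M_2-N_2$ are given by
$$M_1=(D-\beta L)/\alpha,\qquad M_2=(D-\beta U)/\alpha,\qquad\alpha>0.$$
Except in Theorem 4.4(i), we take $\beta=\alpha$, which is the SOR case. Write
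$$P_i=\Omega+M_i,\qquad C=\Omega-A,\qquad K=P_1+N_2=P_2+N_1.$$
Both methods start from $x^{(0)},x^{(1)}\in\mathbb R^n$ and return $z^{(k)}=|x^{(k)}|+x^{(k)}$.

**Method 3.1** (TSTM [2]). For $k\ge1$, solve
$$\begin{cases}P_2x^{(k+\frac12)}=N_2x^{(k)}+C|x^{(k-1)}|-q,\\ P_1x^{(k+1)}=N_1x^{(k+\frac12)}+C|x^{(k)}|-q.\end{cases}\tag{3.1}$$

**Method 3.2** (TM II, in the form analyzed in [2, (4.18)]). For $k\ge1$, solve
$$\begin{cases}P_2x^{(k+\frac12)}=N_2x^{(k)}+C|x^{(k-1)}|-q,\\ P_1x^{(k+1)}=N_1x^{(k+\frac12)}+C|x^{(k+\frac12)}|-q.\end{cases}\tag{3.2}$$

Eliminating the half-step from (3.1) gives
$$x^{(k+1)}=H_0x^{(k)}+H_1|x^{(k)}|+H_2|x^{(k-1)}|+\text{const},\tag{3.3}$$
where
$$H_0=P_1^{-1}N_1P_2^{-1}N_2,\qquad H_1=P_1^{-1}C,\qquad H_2=P_1^{-1}N_1P_2^{-1}C.$$
For $S\in\mathcal S$, define
$$T_S=\begin{bmatrix}H_0+H_1S&H_2S\\ I&0\end{bmatrix},\qquad Q_S(\lambda)=\lambda(\lambda P_1-CS)-N_1P_2^{-1}(\lambda N_2+CS).$$
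The characteristic polynomial of $T_S$ is
$$p_S(\lambda)=\det Q_S(\lambda)/\det P_1.$$
It is monic of degree $2n$. For fixed real $\lambda$, the matrix $Q_S(\lambda)$ has the form $X+YS$ of Lemma 2.1.

Near a nondegenerate solution with sign pattern $S$, the error evolves exactly by $T_S$. Every sign pattern occurs for some $q$. We therefore define the local factor
$$R_{\rm loc}(A)=\max\{\rho(T_S):S\text{ is a signature matrix}\}.$$
For a $P$-matrix we also define the worst-case factor of the nonlinear iteration (3.1),
$$R(A)=\sup_{q,\,x^{(0)},\,x^{(1)}}\ \limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}.$$

Our bounds come from the scalar problem. For $\alpha,\theta>0$, put
$$a=\frac{\alpha-1}{1+\theta},\qquad b=\frac{\alpha-\theta}{1+\theta},\qquad \varphi_\theta(\lambda,s)=\lambda(\lambda-a^2)+sb(\lambda-a),$$
$$r(\alpha,\theta)=\tfrac12\Big(g+\sqrt{g^2+4|ab|}\Big),\qquad g=\big|\,|b|-a|a|\,\big|,\tag{3.4}$$
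and
$$\alpha^*(\theta)=1+\theta+\min\{\theta^2,1\}.$$
Expanding $\varphi_\theta(-1,s)=1+a^2-sb(1+a)$ gives
$$\varphi_\theta(-1,1)=\frac{2(1+\theta+\theta^2-\alpha)}{(1+\theta)^2},\qquad \varphi_\theta(-1,-1)=\frac{1+2\theta+(\alpha-1)^2+\alpha^2}{(1+\theta)^2}.\tag{3.5}$$

**Lemma 3.1.** *Let $0<\alpha<\alpha^*(\theta)$ and $r=r(\alpha,\theta)$.*

(i) *We have $r<1$. For one of $s=\pm1$, the polynomial $\varphi_\theta(\cdot,s)$ has a real zero of modulus $r$.*

(ii) *If $\lambda\in\mathbb C$ and $|\lambda|>r$, then $|\lambda|>a^2$ and $|b||\lambda-a|<|\lambda||\lambda-a^2|$.*

*Proof.* Since $0<\alpha<2+\theta$, we have $|a|<1$. Choose $s=\pm1$ so that $sb=|b|$ if $a\ge0$ and $sb=-|b|$ if $a<0$. Then
$$\psi(\lambda):=\varphi_\theta(\lambda,s)=\lambda^2+(sb-a^2)\lambda-|ab|,\qquad |sb-a^2|=g.$$
The zeros of $\psi$ are real, their product is nonpositive, and the larger modulus is $r$. Hence a number $\tau>0$ exceeds $r$ exactly when $\psi(\tau)>0$ and $\psi(-\tau)>0$.

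Since $1+a=(\alpha+\theta)/(1+\theta)>|b|$, we have $\psi(1)=(1-a)(1+a+sb)>0$. Also $\psi(-1)>0$ by (3.5). This proves (i).

For (ii), let $\tau=|\lambda|>r$.

**Case I:** $a<0$. The inequality $\psi(\tau)>0$ reads $\tau(\tau-a^2)>|b|(\tau+|a|)$. Both assertions follow, the second by the triangle inequality.

**Case II:** $a\ge0$. The inequalities $\psi(-\tau)>0$ and $\psi(\tau)>0$ read
$$\tau(\tau+a^2)>|b|(\tau+a),\qquad \tau(\tau-a^2)>|b|(a-\tau).$$
As $a^2\le a$, the first gives $\tau>|b|$ and the second gives $\tau>a^2$. Hence also $\tau(\tau-a^2)>|b|(\tau-a)$. The required inequality thus holds at $\lambda=\pm\tau$. On the circle $|\lambda|=\tau$, the function $\tau^2|\lambda-a^2|^2-b^2|\lambda-a|^2$ is affine in $\operatorname{Re}\lambda$, so it is positive on the whole circle. $\square$

The next lemma replaces Kahan's determinant computation.

**Lemma 3.2.** *Let $\theta_j=\alpha\omega_j/d_j$, $\lambda\in[-1,1]$, and $S\in\mathcal S$ with $s_1=\dots=s_{n-1}=-\lambda$. Then*
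$$p_S(\lambda)=\prod_{j=1}^n\varphi_{\theta_j}(\lambda,s_j).$$

*Proof.* The strictly lower triangular parts of $\lambda N_2+CS$ and $\lambda P_1-CS$ are $L(\lambda I+S)$ and $-L(\lambda I+S)$. Both vanish, because the last column of $L$ is zero. The matrices $N_1$ and $P_2$ are upper triangular, so $Q_S(\lambda)$ is upper triangular.

Let $c_j=(1+\theta_j)d_j/\alpha$. The $j$th diagonal entries of $P_i$, $N_i$ and $C$ are $c_j$, $-c_ja$ and $-c_jb$, with $a$ and $b$ evaluated at $\theta_j$. Hence the $j$th diagonal entry of $Q_S(\lambda)$ is $c_j\varphi_{\theta_j}(\lambda,s_j)$. Divide by $\det P_1=\prod_jc_j$. $\square$

**Lemma 3.3.** *Let $S\in\mathcal S$, $\lambda\in\mathbb R$, and $Q_S(\lambda)v=0$ with $0\ne v\in\mathbb R^n$.*

(i) *If $\lambda=-1$, then for some $q$ the iteration (3.1) has the orbit*
$$x^{(k)}=S|v|+(-1)^kv,\qquad z^{(k)}=(I+S)\big(|v|+(-1)^kv\big).$$

(ii) *If $0<|\lambda|<1$ and $S$ is a signature matrix, then for some $q$ it has an orbit $x^{(k)}=x^*+\lambda^kv$, where $x^*$ solves (2.1).*

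*Proof.* In (i), take $m=|v|$. In (ii), take any vector $m>|v|$. Put $x^{(k)}=Sm+\lambda^kv$. Then
$$|x^{(k)}|=m+\lambda^kSv.$$
This holds by Lemma 2.2 in (i), and because $x^{(k)}$ has sign pattern $S$ in (ii).

Set $q=Cm-(\Omega+A)Sm$, so that $P_iSm=N_iSm+Cm-q$ for $i=1,2$. Set
$$x^{(k+\frac12)}=Sm+\lambda^{k-1}P_2^{-1}(\lambda N_2+CS)v.$$
The first equation of (3.1) then holds, and the second reduces to $Q_S(\lambda)v=0$. In (ii), $|Sm|=m$, so $x^*=Sm$ solves (2.1). $\square$

## 4. Convergence results

We treat TSTMSOR first and TM II afterwards. The first theorem assumes nothing about the off-diagonal entries of $A$.

**Theorem 4.1.** *Let $A$ be any real matrix with positive diagonal, let $\Omega$ be any positive diagonal matrix, and put $\theta=\alpha\omega_n/d_n$. Then the following hold for TSTMSOR.*

(i) *If $\alpha<\alpha^*(\theta)$, then $R_{\rm loc}(A)\ge r(\alpha,\theta)$.*

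(ii) *If $\alpha\ge1+\theta+\theta^2$, then $R_{\rm loc}(A)\ge1$. Moreover, there are $q$, $x^{(0)}$ and $x^{(1)}$ for which $z^{(k)}$ alternates between two distinct vectors.*

*Proof.* We first choose $\lambda_0,s\in[-1,1]$ with $\varphi_\theta(\lambda_0,s)=0$. In (i), Lemma 3.1 supplies such a pair with $|\lambda_0|=r(\alpha,\theta)$. In (ii), $\varphi_\theta(-1,0)>0\ge\varphi_\theta(-1,1)$ by (3.5), so we can take $\lambda_0=-1$ and some $s\in(0,1]$.

Let $S_0=\operatorname{diag}(-\lambda_0,\dots,-\lambda_0,s)$. Lemma 3.2 gives $p_{S_0}(\lambda_0)=0$. By Lemma 2.1, some signature matrix $S$ satisfies
$$p_S(\lambda_0)\le0.\tag{4.1}$$
Since $p_S$ is monic of even degree, it has a real zero of modulus at least $|\lambda_0|$. This proves both bounds on $R_{\rm loc}(A)$.

In (ii), apply Lemma 3.3(i) to $S_0$. The matrix $I+S_0$ is nonsingular, so the two values of $z^{(k)}$ differ. $\square$

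When $\Omega$ is proportional to $D$, the bound holds for actual orbits and cannot be increased.

**Theorem 4.2.** *Let $\Omega=\theta D/\alpha$ with $\theta>0$ and $0<\alpha<\alpha^*(\theta)$. Put $r=r(\alpha,\theta)$. Then the following hold for TSTMSOR.*

(i) *Every $P$-matrix $A$ satisfies $R(A)\ge r$.*

(ii) *For each $\tau\in(r,1)$ there is $\delta\in(0,1)$, depending only on $\alpha$, $\theta$ and $\tau$, such that $\rho(D^{-1}|B|)<\delta$ implies $R(A)\le\tau$.*

*In particular, $R(A)=r$ for every triangular matrix with positive diagonal.*

*Proof.* (i) We may assume $r>0$. If $p_S(-1)=0$ for some $S\in\mathcal S$, then $R(A)\ge1$ by Lemma 3.3(i). Otherwise $p_S(-1)$ has constant sign on $\mathcal S$. That sign is positive, since $p_I(-1)=\varphi_\theta(-1,1)^n>0$ by Lemma 3.2 and (3.5).

Next let $S$ be a signature matrix, and put $J=A(I+S)+\Omega(I-S)$. The determinant of $J$ is a positive multiple of a principal minor of $A$, where the empty minor is $1$. Thus $\det J>0$. From $P_1-CS=J+N_1$ and $N_2+CS=P_2-J$ we obtain
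$$Q_S(1)=KP_2^{-1}J,\qquad K=\frac{2+\theta-\alpha}{\alpha}D.\tag{4.2}$$
Hence $p_S(1)>0$.

Now take $\lambda_0=\pm r$ and $S$ from (4.1). Since $p_S(\pm1)>0$, the polynomial $p_S$ has a real zero $\lambda$ with $r\le|\lambda|<1$. Lemma 3.3(ii) gives $R(A)\ge|\lambda|\ge r$.

(ii) Positive row scalings leave the iteration unchanged, and positive diagonal changes of variables commute with the modulus. We may therefore assume $D=I$ and $\|B\|_\infty<\delta$. Then
$$H_0=a^2I+O(\delta),\qquad H_1=-bI+O(\delta),\qquad H_2=abI+O(\delta)$$
in the maximum row sum norm, with constants depending only on $\alpha$ and $\theta$.

Put $e^{(k)}=x^{(k)}-x^*$ and $u^{(k)}=|x^{(k)}|-|x^*|$, so that $|u^{(k)}|\le|e^{(k)}|$. Extend both sequences by zero to negative $k$. By (3.3),
$$e^{(k+1)}-a^2e^{(k)}=-b\big(u^{(k)}-au^{(k-1)}\big)+\xi^{(k)}\qquad(k\ge1),\tag{4.3}$$
where
$$\xi^{(k)}=(H_0-a^2I)e^{(k)}+(H_1+bI)u^{(k)}+(H_2-abI)u^{(k-1)}.$$

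We use a small-gain argument of the kind in [16]. Define
$$\|e\|_{[m]}=\max_j\Big(\sum_{k=0}^m\tau^{-2k}\,|e_j^{(k)}|^2\Big)^{1/2}.$$
Then $\|u\|_{[m]}\le\|e\|_{[m]}$, and Minkowski's inequality gives $\|\xi\|_{[m]}\le O(\delta)\|e\|_{[m]}$.

By (4.3), each component of $e$ is the sum of three terms. The first is $O(a^{2k})$ for $k\ge2$, or zero if $a=0$, and comes from the initial data. The other two are causal convolutions of $u$ and $\xi$, with transfer functions
$$-\frac{b(\lambda-a)}{\lambda(\lambda-a^2)}\qquad\text{and}\qquad\frac1{\lambda-a^2}.$$
By Lemma 3.1(ii), $\tau>a^2$, and the first function has maximum modulus $\chi<1$ on $|\lambda|=\tau$. Parseval's identity now gives
$$\|e\|_{[m]}\le\Gamma+\big(\chi+O(\delta)\big)\|e\|_{[m]}.$$
Here $\Gamma$ is independent of $m$, and the implied constant depends only on $\alpha$, $\theta$ and $\tau$. For small $\delta$ these norms are bounded in $m$, so $e^{(k)}=O(\tau^k)$.

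A triangular matrix has $\rho(D^{-1}|B|)=0$, which gives the last assertion. $\square$

**Remark 4.1.** The two cases of Theorem 4.1 cover all parameters with $\theta\le1$ or $\alpha\le3$. They omit only the strip $2+\theta\le\alpha<1+\theta+\theta^2$.

In this strip, $R_{\rm loc}(A)\ge1$ still holds if $A$ is symmetric and $\Omega=\theta D/\alpha$. Indeed, the computation in (4.2) with $S=0$ gives $H_0=I-P_1^{-1}KP_1^{-T}(\Omega+A)$. This matrix has real eigenvalues because $K$ is semidefinite. Since $\det H_0=a^{2n}\ge1$, the polynomial $p_0(\lambda)=\lambda^n\det(\lambda I-H_0)$ has a real zero of modulus at least $1$. Lemma 2.1 then applies as in (4.1). We have not settled the strip for nonsymmetric matrices.

In Theorem 4.2(ii), the permitted off-diagonal part depends on $\alpha$. The next theorem shows that, for local convergence, fixed irreducible matrices also reach the limit $7/4$. The block elimination in its proof follows the classical red–black theory of Young [15].

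**Theorem 4.3.** *Let $A$ be symmetric and red–black ordered, with positive diagonal and $\rho(D^{-1}B)\le1/2$. Let $\Omega=D/(2\alpha)$ and $\alpha\ge1$. Then TSTMSOR has $R_{\rm loc}(A)<1$ if and only if $\alpha<7/4$.*

*Proof.* Necessity is Theorem 4.1(ii). For sufficiency, let $1\le\alpha<7/4$. After a symmetric diagonal scaling,
$$A=\begin{bmatrix}I&-G\\-G^T&I\end{bmatrix},\qquad\|G\|_2\le\tfrac12.$$
We have $0\le a<1/2$ and $b=a+1/3$. The diagonal entries of $P_i$ equal $c=3/(2+3a)>6/7$.

Fix a signature matrix $S=\operatorname{diag}(S_1,S_2)$. For $G=0$, Lemma 3.1 gives $\rho(T_S)<1$. By continuity along $tG$, $0\le t\le1$, it suffices to exclude eigenvalues of modulus $1$ whenever $\|G\|_2\le1/2$.

Suppose that $Q_S(1/\zeta)v=0$ with $|\zeta|=1$. Then there is a vector $y$ with
$$P_2y=(N_2+\zeta CS)v,\qquad(P_1-\zeta CS)v=\zeta N_1y.$$
Put $u=(I+\zeta S_1)v_1$ and $w=G^Tu$. In blocks, these equations are
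$$\begin{aligned}
y_2+(aI+b\zeta S_2)v_2&=w/c,&(I+b\zeta S_2)v_2+a\zeta y_2&=w/c,\\
y_1+(aI+b\zeta S_1)v_1&=G(y_2+\zeta S_2v_2)/c,\qquad&(I+b\zeta S_1)v_1+a\zeta y_1&=\zeta G(y_2+S_2v_2)/c.
\end{aligned}$$
For $s=\pm1$, define
$$h(s)=1-a^2\zeta+sb\zeta(1-a\zeta),\qquad f(s)=\frac{\zeta\big[(1-a)^2+s(1-a\zeta)^2\big]}{h(s)}.$$
Here $h(s)=\zeta^2\varphi_{1/2}(1/\zeta,s)\ne0$ by Lemma 3.1. We apply $h$ and $f$ to signature matrices along the diagonal.

The first row of block equations gives
$$(1-a\zeta)y_2=(1-a)v_2,\qquad c\,h(S_2)v_2=(1-a\zeta)w.\tag{4.4}$$
Eliminating $y_1$ from the second row and using (4.4), we get
$$c^2h(S_1)v_1=Gf(S_2)w.\tag{4.5}$$

Let $\varepsilon=1-\operatorname{Re}\zeta\in[0,2]$ and $\ell=\frac23-a^2+ab\varepsilon>0$. Polynomial division and the identity $\operatorname{Re}\frac1{1\pm\zeta}=\frac12$ give
$$\operatorname{Re}\frac{h(1)}{1+\zeta}=\ell+\frac a3,\qquad\operatorname{Re}\frac{h(-1)}{1-\zeta}=\ell,\tag{4.6}$$
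whenever the denominators are nonzero. In particular, $|h(s)|\ge\ell\,|1+s\zeta|$ for all $|\zeta|=1$. Since $(1-a)^2-(1-a\zeta)^2=-a(1-\zeta)(2-a-a\zeta)$, it follows that
$$\ell\,|f(-1)|\le a\,|2-a-a\zeta|.\tag{4.7}$$
We claim that
$$\operatorname{Re}f(s)<4c^2\ell\qquad(s=\pm1).\tag{4.8}$$

**Case I:** $0\le\varepsilon\le1$. Put $m=1-a+a\varepsilon$, so $m>a$. We have
$$(1-a)^2+|1-a\zeta|^2=2\big[(1-a)^2+a\varepsilon\big]\le2m^2,$$
$$|2-a-a\zeta|^2=4(1-a)^2+2a(2-a)\varepsilon\le4m^2.$$
With $|1+\zeta|\ge1$ and (4.7), these give $\ell|f(\pm1)|\le2m^2$.

The function $2c\ell-\frac{10}7m$ is affine in $\varepsilon$. Its values at $\varepsilon=0$ and $\varepsilon=1$ are
$$\frac{2(1-2a)(4+3a)}{7(2+3a)}>0\qquad\text{and}\qquad\frac{8(1-2a)}{7(2+3a)}>0.$$
Hence $4c^2\ell^2>\frac{100}{49}m^2>2m^2$, which proves (4.8).

**Case II:** $1\le\varepsilon\le2$. Now $\ell\ge(2+a)/3$ and $2c\ell>10/7$. Thus $4c^2\ell>120/49>7/3$. By (4.7), $|f(-1)|\le3a<7/3$.

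For $s=1$, write
$$f(1)=2(1+a^2)\frac{\zeta}{h(1)}-a\zeta(2+a-a\zeta)\frac{1+\zeta}{h(1)}.$$
By (4.6), $|h(1)|\ge\frac23(1+a)|1+\zeta|$. The second term therefore has modulus at most $3a$. For the first term,
$$\operatorname{Re}\big(\bar\zeta h(1)\big)=\tfrac12(1-ab)|1+\zeta|^2-\varphi_{1/2}(-1,1)\le\tfrac12(1-ab)|1+\zeta|^2.$$
Since $(1+a^2)(1-ab)\le1-a/3$, we obtain
$$\operatorname{Re}f(1)\le\frac{9(1-a/3)}{4(1+a)^2}+3a.$$
The right-hand side is convex on $[0,1/2]$, with endpoint values $9/4$ and $7/3$. This proves (4.8).

Finally, multiply (4.5) by the conjugate transpose of $u$ and take real parts. By (4.6),
$$c^2\ell\,\|u\|_2^2\le\operatorname{Re}\big(w^Hf(S_2)w\big).$$
If $w\ne0$, then by (4.8) the right-hand side is smaller than $4c^2\ell\|w\|_2^2\le c^2\ell\|u\|_2^2$, a contradiction. So $w=0$, and (4.4) and (4.5) give $v=0$. $\square$

We now turn to TM II. It meets an earlier obstruction: its two half-steps can undo each other.

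**Theorem 4.4.** *Let $A$ be a real matrix with positive diagonal.*

(i) *Let $0<\beta\le2\alpha$, let $\Omega$ be any positive diagonal matrix, and suppose that $\alpha\ge1+\alpha\omega_i/d_i$ for some $i$. Then there are $q$ and $x^{(0)}=x^{(1)}$ for which the TM II AOR sequence $z^{(k)}$ is constant and does not solve LCP$(q,A)$.*

(ii) *Let $\beta=\alpha$, $\Omega=\theta D/\alpha$ and $0<\alpha<1+\theta$. There is $\delta\in(0,1)$, depending only on $\alpha$ and $\theta$, such that TM II SOR converges for all $q$ and all initial vectors whenever $\rho(D^{-1}|B|)<\delta$.*

*Proof.* (i) Put $\theta=\alpha\omega_i/d_i$, and choose
$$s_i=\frac2{\alpha-\theta}-1,\qquad s_j=\frac\beta\alpha-1\quad(j\ne i).$$
All these numbers lie in $(-1,1]$. We have
$$K+CS=\Omega+\Big(\frac2\alpha-1\Big)D+(\Omega-D)S+B\Big[\Big(1-\frac\beta\alpha\Big)I+S\Big],$$
and the $i$th row of this matrix is zero. Take $v\ne0$ with $(K+CS)v=0$, and choose its sign so that its last nonzero entry $v_j$ is positive.

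Put $x=S|v|+v$ and $y=S|v|-v$. By Lemma 2.2,
$$K(x-y)+C(|x|-|y|)=0.$$
Define $q=N_2x+C|x|-P_2y$. The last display then gives $P_1x=N_1y+C|y|-q$. Thus $x^{(k)}=x$ and $x^{(k+\frac12)}=y$ satisfy (3.2) for all $k$.

For $z=|x|+x$, the definition of $q$ gives
$$Az+q=\Omega(|x|-x)+2P_2v.$$
We have $x_j=(1+s_j)v_j>0$. Also $(P_2v)_j>0$, because $P_2$ is upper triangular with positive diagonal. Hence $z_j>0$ and $(Az+q)_j>0$, so $z$ does not solve (1.1).

(ii) The assumption gives $|a|+|b|=\max\{|a+b|,|a-b|\}<1$. Scale as in Theorem 4.2(ii). For small $\delta$, there is $\chi<1$ with
$$\|P_i^{-1}N_i\|_\infty+\|P_i^{-1}C\|_\infty\le\chi\qquad(i=1,2).$$
As in the error estimates of [2], it follows that
$$\|x^{(k+1)}-x^*\|_\infty\le\chi^2\max\big\{\|x^{(k)}-x^*\|_\infty,\ \|x^{(k-1)}-x^*\|_\infty\big\}.\qquad\square$$

Say that a method *converges on* a $P$-matrix $A$ if $z^{(k)}\to z^*$ for all $q$ and all initial vectors. Theorems 4.1, 4.2 and 4.4 give the exact limits.

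**Corollary 4.1.** *Let $\Omega=\theta D/\alpha$ with $0<\theta\le1$ and $\alpha>0$.*

(i) *TSTMSOR converges on at least one $P$-matrix if and only if $\alpha<1+\theta+\theta^2$.*

(ii) *TM II SOR converges on at least one $P$-matrix if and only if $\alpha<1+\theta$.*

*Below its limit, each method converges on all $H_+$-matrices with sufficiently small $\rho(D^{-1}|B|)$, uniformly in the dimension.*

**Remark 4.2.** The proof of Theorem 4.4, with the two splittings interchanged, also applies to the two-step method of [17]. That method has the same limit $1+\theta$.

Theorem 4.6 of [2] is stated for $0<\beta\le\alpha<1/\rho(D^{-1}|B|)$ without a lower bound on $\Omega$. Such a bound is needed for every $H_+$-matrix. To see this, take $1<\alpha=\beta<1/\rho(D^{-1}|B|)$ and $\Omega=(1-1/\alpha)D$ in Theorem 4.4(i).

**Remark 4.3.** Moving the moduli to other iterates can extend the interval of admissible $\alpha$ to $(0,2+\theta)$, and no further. Let $\Omega=\theta D/\alpha$.

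If both half-steps use $|x^{(k)}|$, one obtains an inexact modulus method in the sense of [12]. For diagonal $A$, its iteration map has Lipschitz constant at most $a^2+|b|(1-a)$. This is less than $1$ for all $0<\alpha<2+\theta$, since $|b|<1+a$.

At $\alpha=2+\theta$, however, $K=0$. The construction in Theorem 4.4(i) then works with $S=0$, and gives $|x|=|y|$. So the iteration can stall at a non-solution, whichever earlier iterates are placed inside the moduli.

## 5. Numerical examples

All examples use $\Omega=D/(2\alpha)$, as in [2]. Table 1 evaluates (3.4). For each listed $\alpha$, no $P$-matrix has a smaller worst-case TSTMSOR factor.

Table 1: The lower bound $r(\alpha,1/2)$, rounded to three decimals.

| $\alpha$ | 0.6 | 0.9 | 1 | 1.1 | 1.2 | 1.3 | 1.5 | 1.7 |
|---|---|---|---|---|---|---|---|---|
| $r$ | 0.219 | 0.326 | 0.333 | 0.454 | 0.560 | 0.656 | 0.825 | 0.968 |

**Example 5.1.** Let $\alpha=7/4$. By the proof of Lemma 3.2, $Q_I(-1)$ is strictly upper triangular, so it annihilates the first unit vector $e_1$. Let $A$ have positive diagonal, and take $q=-Az^*$ with $z^*=(1,2,1,2,\dots)^T$, as in Examples 5.1 and 5.2 of [2]. Then TSTMSOR has the orbit
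$$x^{(k)}=\tfrac12\big(z^*+(-1)^ke_1\big),\qquad z^{(k)}=z^*+(-1)^ke_1.$$

**Example 5.2.** Beyond the limit, the cycle of Theorem 4.1 changes sign. Take
$$\alpha=2,\qquad A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad q=\begin{bmatrix}-244\\81\end{bmatrix}.$$
From $x^{(0)}=(136,28)^T$ and $x^{(1)}=(0,-2)^T$, the iteration (3.1) gives
$$x^{(3/2)}=(52,10)^T,\quad x^{(2)}=x^{(0)},\quad x^{(5/2)}=(84,16)^T,\quad x^{(3)}=x^{(1)}.$$

**Example 5.3.** Let $A$ be the five-point Laplacian on an $m\times m$ grid plus $\mu I$, as in [2, Example 5.1], but numbered in red–black order. For $\mu\ge4$,
$$\rho_J:=\rho(D^{-1}B)=\frac{4\cos(\pi/(m+1))}{4+\mu}<\frac12.$$
By Theorem 4.3, TSTMSOR converges locally at every nondegenerate solution for $1\le\alpha<7/4$, on every grid.

TM II SOR fails much earlier on the same matrices. Since $-\rho_J$ is an eigenvalue of $D^{-1}B$, the matrix $K+sC$ is singular for
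$$s=\frac{5/2-\alpha}{\alpha-1/2+\alpha\rho_J}.$$
This number lies in $(0,1]$ when $3/(2+\rho_J)\le\alpha\le3/2$. By Theorem 4.4(i) and its proof, TM II SOR therefore stalls at a non-solution, for some $q$ and initial vectors, whenever $\alpha\ge3/(2+\rho_J)$. For $\mu=4$, this bound tends to $1.2$ as $m\to\infty$.

## 6. Conclusions

We have proved a Kahan-type lower bound for TSTMSOR. For $\Omega=\theta D/\alpha$ with $0<\theta\le1$, we have also found the largest relaxation ranges that any convergence theorem for TSTMSOR or TM II SOR can cover, if it is to hold for all right-hand sides and initial vectors. With the parameter matrix of the experiments in [2], these ranges are $\alpha<7/4$ and $\alpha<3/2$. No further assumption on the $P$-matrix can enlarge them.

Three questions remain open: the nonsymmetric case of the strip in Remark 4.1, a bound for TSTMAOR with $\beta\ne\alpha$, and whether the convergence in Theorem 4.3 is global.
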